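# Distributed Compressed Sensing for Networks with Unbounded Link Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse signal by agents that each hold some of the measurements and communicate over directed, time-varying links. Patterson, Eldar and Keidar proved that a consensus-based version of Iterative Hard Thresholding (IHT) converges in this setting if link outages have bounded length, the weights are doubly stochastic, and the sensing matrix satisfies a spark condition. We remove all three conditions. We first give an algorithm with which anonymous agents, after a finite transient, reproduce the centralized IHT iterates exactly. It needs only local out-degrees and strong connectivity of the links that recur infinitely often, and neither requirement can be dropped. Next, for doubly stochastic weights, we give a single-loop consensus algorithm that also allows arbitrary outages. For every sensing matrix, both algorithms converge linearly in the number of times the links have jointly connected the network. Finally, we show that crashes cannot be tolerated under arbitrary outages, whereas with bounded outages and identifiers even the coordinating agent may crash.

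## I. Introduction

A vector $x\in\mathbb R^N$ with at most $K$ nonzero entries can be reconstructed from far fewer than $N$ linear measurements. In a sensor network these measurements are spread over $P$ agents, and one would like the agents to carry out the reconstruction without gathering the data in one place. The links of such a network are often one-way and intermittent, and there may be no limit on how long a link stays down.

Patterson, Eldar and Keidar [1] built two algorithms for this task on Iterative Hard Thresholding (IHT) [2], [3]. Their DIHT reproduces the centralized iterates in a static network. In their CB-DIHT, for time-varying networks, a distinguished agent takes IHT steps with a gradient estimated by consensus. Their main theorem [1, Thm. 4.6] states that all accumulation points of CB-DIHT are $L$-stationary, and that in compressed sensing the estimates converge if $\operatorname{spark}(A)>K$.

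That theorem makes three assumptions about the network: the recurrent links form a strongly connected graph, each of them appears once in every $C$ steps, and the weights are doubly stochastic. It gives no rate. Since iteration $k$ uses at least $k/2$ consensus steps, $n$ iterations take $\Omega(n^2)$ steps.

We show that only the first of the three assumptions is needed. Without $C$, no waiting time guarantees that a gradient estimate is accurate, so the agents must decide when to proceed from the messages they receive. We measure time in *epochs*, which are minimal intervals whose links jointly form a strongly connected graph. Under the assumptions of [1], an epoch has at most $C$ steps.

We present two algorithms. In *name-based DIHT* (NB-DIHT), the distinguished agent sorts the others into classes that answer its questions identically, computes the class sizes, and thereby obtains exact gradients. *Credit-recovery DIHT* (CR-DIHT) stays closer to [1]. It uses one linear consensus update per step, with a few extra scalars that bound the gradient error.

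| | CB-DIHT [1] | NB-DIHT (Thm. 3.4) | CR-DIHT (Thm. 4.4) |
|---|---|---|---|
| Link outages | bounded | arbitrary | arbitrary |
| Weights | doubly stochastic | column stochastic | doubly stochastic |
| Sensing matrix | $\operatorname{spark}(A)>K$ | any | any |
| Rate in compressed sensing | none given | linear in epochs | linear in epochs |
| Reproduces centralized IHT | no | after finite time | no |
| Message size and working storage | $O(N)$ | $O(N+P)$ | $O(N)$ |

When every agent has a measurement and there are at most $N$ measurements, $P\le N$, so all three algorithms use $O(N)$ numbers.

### A. Related Work

Later work on in-network sparse recovery includes hard thresholding pursuit under restricted isometry conditions [4], [5], linearly convergent gradient tracking for the LASSO on a fixed graph [6], and gradient tracking with hard thresholding for quantile regression [7]. For nonconvex losses on time-varying digraphs, the closest results are NEXT [8] and SONATA [9]. The latter needs only column stochastic weights. Both assume a convex constraint set and epochs of bounded length.

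Plain consensus over bidirectional links converges with no bound on the outages [10]. For general digraphs, Olshevsky, Paschalidis and Spiridonoff [11] prove that push-sum averaging converges if the outages grow at most logarithmically. Redder, Ramaswamy and Karl [12] replace the bound by stochastic assumptions. We impose neither a growth condition nor a probabilistic model, and we know of no earlier convergence theorem for sparse recovery in this generality with comparable storage.

NB-DIHT draws on the theory of anonymous networks. Finding the sizes of classes of indistinguishable agents from balance equations is due to [13]–[15]. Temporary names issued by a leader, with resets after errors, appear in [16] for undirected networks. The history trees of [15] cover directed networks, but they grow with time and record every distinct input. Our contribution here is a protocol for directed networks that needs no timeouts and keeps only $O(N+P)$ numbers per agent.

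CR-DIHT combines the gradient differences of [8] with credit recovery, a termination detection technique of Mattern [17]. Counting agents by draining mass into a leader is also known; see [18]. We tie the credit to the length of the optimization path, which turns it into a computable bound on the gradient error. Proposition 4.1 adapts an argument of Nedić et al. [19]. Theorem 3.1 is a tool that follows the relative-error and error-bound analyses of [20] and [21].

### B. Outline

Section II describes the model. Section III treats general directed networks and contains the main theorem. Section IV treats networks with doubly stochastic weights. Section V discusses crashes, and Section VI concludes. Two proofs are deferred to the appendices.

## II. Problem Formulation

There are $P\ge2$ agents, and agent $p$ alone knows a loss $f_p:\mathbb R^N\to\mathbb R$. Together they seek to solve
$$\text{minimize } f(x):=\sum_{p=1}^P f_p(x)\quad\text{subject to }\|x\|_0\le K. \tag{1}$$
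The *compressed sensing problem* is the case $f_p(x)=\|A_px-b_p\|^2$, so that $f(x)=\|Ax-b\|^2$ for the stacked matrix $A$ and vector $b$. Unmarked norms are Euclidean.

As in [1], agent 1 is distinguished, and all agents start at time 0 with a common $K$-sparse vector $x_{\rm init}$. The other agents have no identifiers and run the same deterministic program. No agent knows $P$. The estimate of agent $p$ at time $t$ is $x_p(t)$.

**Assumption 1.** Each $\nabla f_p$ is Lipschitz with a constant $L_p$ known to agent $p$, and $f$ is bounded below. Agent 1 knows $K$ and numbers $L>L_0\ge0$ such that, for all $K$-sparse $x$ and $z$,
$$f(z)\le f(x)+\nabla f(x)^{\mathsf T}(z-x)+\tfrac{L_0}{2}\|z-x\|^2. \tag{2}$$

Any Lipschitz constant of $\nabla f$ is a valid $L_0$, so every step size allowed in [1] is allowed here. We write $\sigma=(L-L_0)/4$.

*Network model:* In step $t$, which leads from time $t$ to time $t+1$, each agent broadcasts one message. Agent $p$ receives the message of $q$ if $(p,q)\in E^{(t)}$.

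**Assumption 2.** The links that belong to infinitely many $E^{(t)}$ form a strongly connected graph.

**Assumption 3.** There are column stochastic matrices $W^{(t)}=[w^{(t)}_{pq}]$ and a constant $\eta>0$ with $w^{(t)}_{pq}\ge\eta$ if $p=q$ or $(p,q)\in E^{(t)}$, and $w^{(t)}_{pq}=0$ otherwise. Agent $p$ knows $w^{(t)}_{pp}$ and the weight $w^{(t)}_{pq}$ of each message it receives.

Assumption 3 can be met on any digraph whose agents know their current out-degrees. An agent of out-degree $d$ attaches the weight $1/(d+1)$ to its message.

Let $\tau_0=0$, and let $\tau_{m+1}$ be the first time at which the union of $E^{(t)}$ over $\tau_m\le t<\tau_{m+1}$ is strongly connected. This interval is *epoch* $m$, and $m(t)$ is the index of the epoch containing $t$. Assumption 2 says exactly that every epoch is finite.

In each epoch, some link leaves every nonempty proper set of agents. This gives the *flooding bound*: information held by one agent at time $s$, and rebroadcast by all who have it, is known to everyone at time $\tau_{m(s)+P}$.

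## III. Distributed Algorithm for General Directed Networks

We first collect the facts about IHT that both algorithms use. We then describe the naming protocol and the recovery algorithm built on it.

### A. Iterative Hard Thresholding

Let $\mathcal T_K(v)$ be the set of $K$-sparse vectors nearest to $v$. IHT with gradient errors starts at a $K$-sparse vector and iterates
$$x^{(k+1)}\in\mathcal T_K\!\left(x^{(k)}-\tfrac1L\big(\nabla f(x^{(k)})+\epsilon^{(k)}\big)\right). \tag{3}$$
*Centralized IHT* is the case $\epsilon^{(k)}=0$, with a fixed rule for ties. We write $d_k=\|x^{(k+1)}-x^{(k)}\|$.

**Definition 1.** A $K$-sparse $x$ is *$L$-stationary* [3] if $x\in\mathcal T_K(x-\frac1L\nabla f(x))$. The *residual* of a $K$-sparse $x$ is
$$\mathcal R(x)=\inf\left\{\|z-x\|+\tfrac1L\|\epsilon\| : \epsilon\in\mathbb R^N,\ z\in\mathcal T_K\!\left(x-\tfrac1L(\nabla f(x)+\epsilon)\right)\right\}.$$

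The graph of $\mathcal T_K$ is closed and $\nabla f$ is continuous. Hence, if $x_j\to x$ and $\mathcal R(x_j)\to0$, then $x$ is $L$-stationary. In particular, $\mathcal R(x)=0$ if and only if $x$ is $L$-stationary.

The next theorem is proved in Appendix A.

**Theorem 3.1.** *Let Assumption 1 hold, and let (3) hold with $\|\epsilon^{(k)}\|\le\sigma d_k$. Then every step satisfies*
$$\mathcal R(x^{(k)})\le2d_k,\qquad \sigma d_k^2\le f(x^{(k)})-f(x^{(k+1)}). \tag{4}$$
*If the sequence is infinite, its accumulation points are $L$-stationary.*

*For the compressed sensing problem with any $A$, an infinite sequence converges to an $L$-stationary point $x^*$. Put $h_k=(f(x^{(k)})-f(x^*))^{1/2}$. There are $\theta>0$ and $\rho\in(0,1)$, depending only on $A,K,L,L_0$, such that for all large $k$,*
$$h_k\le\theta\,\mathcal R(x^{(k)}),\quad h_{k+1}\le\rho h_k,\quad d_k\le\frac{h_k}{\sqrt\sigma},\quad \|x^{(k)}-x^*\|\le\frac{h_k}{\sqrt\sigma(1-\rho)}. \tag{5}$$

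### B. Distributed Naming

Agent 1 has the name 1 and hands out names $2,\dots,J$ one at a time. Several agents may share a name. Initially no other agent has one.

Agent 1 issues a numbered sequence of *announcements*. Each is addressed to one name $j\ge2$. It carries the current $J$ and, for every name $i$, the number $\nu_i$ of earlier announcements addressed to $i$. There are three kinds.

- An *offer* is addressed to a new name $J$. The reply is an acknowledgment.
- A *question* may supply data and ask for data. The reply consists of the requested data and the step in which the replying agent adopted the question.
- An *echo* follows each question. It has the same address and contains the reply that agent 1 accepted. The reply is an acknowledgment.

A question with its echo is a *query*. The announcements from one offer up to, but excluding, the next form a *run*.

Each agent adopts the newest announcement it has seen. In every step it broadcasts that announcement, one reply to it if it has any, its own name, and the largest *request* it has seen. Requests are integers raised by the following rule.

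> **Algorithm 1: Naming, executed by agent $p\ne1$ on adopting an announcement.**
>
> 1. If $p$ has a name $i$, it drops the name in either of two cases: it has replied under that name fewer than $\nu_i$ times, or the announcement is an echo addressed to $i$ whose content differs from $p$'s last reply.
> 2. If $p$ now has no name, it takes the name $J$ if the announcement is an offer, and otherwise raises the request $J$.
> 3. If the announcement is addressed to $p$'s name, $p$ replies.

Agent 1 begins by offering the name 2. As soon as it receives replies to its current announcement, it accepts one and issues the next announcement. After each query it checks whether it has seen the request $J$. If so, it increases $J$ by one and makes an offer. Otherwise it starts another query.

We call a query *reliable* if it is completed at a time $s$ and no offer is issued in $[s,\tau_{m(s)+6P}]$. All earlier queries of the same run are then reliable too. The agents cannot test this property, which is used only in the analysis.

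**Lemma 3.2.** *Let Assumption 2 hold.*

*(a) A reply to an announcement issued at time $s$ is accepted by time $\tau_{m(s)+2P}$. There are at most $P-1$ runs.*

*(b) For a run with a reliable query, there is a partition of the agents into nonempty classes $V_1=\{1\},V_2,\dots,V_J$ with two properties. An agent in $V_j$ has the name $j$ whenever it holds an announcement from a reliable query of the run. In each such query addressed to $j$, every agent in $V_j$ gives exactly the accepted reply to the question.*

*Proof.* (a) Call the author of the most recently accepted reply for name $i$ the *witness* of $i$. By rule 1, the witness has replied to every announcement addressed to $i$, up to and including that one. As long as it remains the witness, every newer announcement has $\nu_i$ equal to its number of replies, and an echo addressed to $i$ contains its own reply. So the witness keeps its name, and it replies if it adopts the next announcement addressed to $i$.

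Thus some agent is ready to answer each question and each echo. The same holds for the first offer, since no agent other than agent 1 has a name yet. An offer of $J+1$ is caused by an agent that raised the request $J$ while holding an announcement newer than the offer of $J$. That agent stays nameless until it adopts a further offer, so it is ready to answer.

An announcement remains the newest until a reply is accepted. Applying the flooding bound to the announcement and then to the replies gives the time bound. Every name whose offer was answered is held by its witness, and no agent holds two names. Hence $J\le P$.

(b) Consider a reliable query completed at time $s$. By time $\tau_{m(s)+P}$, every agent has adopted an announcement of this run that is newer than the query.

Suppose some agent has raised the request $J$ by then. Agent 1 sees it by time $\tau_{m(s)+2P}$. By (a), the query then in progress ends, and an offer is issued, by time $\tau_{m(s)+6P}$. This contradicts reliability.

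So each agent $p\neq1$ keeps a single name from the first non-offer announcement of the run that it adopts until time $\tau_{m(s)+P}$. These names define the partition, and the witnesses show that no class is empty. Each such agent has passed the test in rule 1 at an announcement newer than the query. It has therefore replied to all earlier announcements addressed to its name, and has passed all the echo comparisons. ∎

Replies contain time stamps. So in a reliable query, all members of the addressed class adopt the question before a reply is accepted.

### C. Name-Based DIHT

A *sweep* consists of one query to each of the names $2,\dots,J$. In each run, agent 1 first finds the class sizes and then executes IHT.

A message is *marked* if the announcement it carries belongs to the first sweep of a run. Every agent $p$, including agent 1, keeps counters $a_{p,2},\dots,a_{p,J}$ for the newest run it knows. It clears them on entering a run and then counts the marked messages of that run as follows:

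- On receiving one from an agent $q$ named $i\ge2$, it adds $w^{(t)}_{pq}$ to $a_{p,i}$.
- On sending one under the name $i\ge2$, it subtracts $1-w^{(t)}_{pp}$ from $a_{p,i}$.

> **Algorithm 2: NB-DIHT, restarted after every offer.**
>
> 1. *Measurement.* Make two sweeps that ask for no data.
> 2. *Elimination.* An agent $p$ named $j$ starts with the row $y_p=(a_{p,2},\dots,a_{p,J};\,e_j)$, where $e_j$ is the $j$th unit vector of $\mathbb R^J$. Write $y[i]$ for the entry in the position of $a_{p,i}$. For $i=2,\dots,J$:
>    - Query name $i$ for its current row $\pi$, and deliver $\pi$ in a sweep.
>    - If $\pi[i]\neq0$, every agent, including agent 1, replaces $y_p$ by $y_p-(y_p[i]/\pi[i])\,\pi$.
>
>    Let $n_1,\dots,n_J$ be the last $J$ entries of $y_1$.
> 3. *Iteration.* Set $x=x_{\rm init}$ and repeat:
>    - Make a sweep that supplies $x$. An addressed agent $p$ takes $x$ as its estimate and replies with $\nabla f_p(x)$. Let $g_j$ be the vector accepted for name $j$.
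>    - Accumulate $g=\nabla f_1(x)+\sum_{j\ge2}n_jg_j$, and replace $x$ by the element of $\mathcal T_K(x-g/L)$ given by the rule for ties.

The estimate of agent 1 is its current $x$.

### D. Algorithm Analysis

Each message, and the working storage of each agent, consists of a constant number of vectors of length $O(N+P)$. We first show that the elimination stage counts the classes.

**Lemma 3.3.** *Let Assumptions 2 and 3 hold. If all queries in stages 1 and 2 of a run are reliable, then $n_j=|V_j|$ for all $j$.*

*Proof.* When the second sweep ends, every agent has adopted one of its questions. No marked message of this run is sent afterwards, so the counters are final. Column stochasticity gives $\sum_pa_{p,i}=0$ for each $i$. Therefore, at the start of stage 2,
$$\sum_py_p=(0,\dots,0;\,|V_1|,\dots,|V_J|). \tag{6}$$

For $i\ne j$, let $F_{ji}$ be the total weight of the marked messages from $V_i$ to $V_j$. The matrix $Q_{ji}=\sum_{p\in V_j}a_{p,i}$, with $2\le i,j\le J$, satisfies
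$$Q_{ji}=F_{ji}\quad(j\ne i),\qquad Q_{ii}=-\sum_{1\le j\le J,\ j\ne i}F_{ji}.$$
An accepted reply in the first sweep travels to agent 1 inside marked messages. Hence, for every nonempty $U\subseteq\{2,\dots,J\}$, there are $i\in U$ and $j\notin U$ with $F_{ji}>0$.

We claim that every principal submatrix of $Q$ is nonsingular. Otherwise one of them has a left null vector $v$ with a positive entry. Extend $v$ by zeros to $\{1,\dots,J\}$, and let $U$ be the set on which it is largest. For $i\in U$,
$$0=\sum_{j\ne i}F_{ji}(v_j-v_i),$$
and every term is nonpositive. So $F_{ji}=0$ for all $i\in U$ and $j\notin U$, a contradiction.

In round $i$ of stage 2, all agents apply the same linear map to their rows. By Lemma 3.2(b), $\pi$ is the common current row of $V_i$. The class averages of the rows therefore undergo Gaussian elimination on the matrix $[Q_{ji}/|V_j|]$, without row exchanges. Its leading principal minors are nonzero, so every pivot $\pi[i]$ is nonzero.

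Round $i$ preserves (6), because $\sum_py_p[i]=0$. It also makes the rows of $V_i$ zero, and zero rows stay zero. At the end, $y_1$ equals the right side of (6). ∎

We can now prove the main theorem. Let $\{x^{(k)}\}$ be the centralized IHT sequence started at $x_{\rm init}$. We say that the network *has reached $k$* at time $t$ if every estimate $x_p(t)$ equals $x^{(k')}$ for some $k'\ge k$, which may depend on $p$.

**Theorem 3.4.** *Let Assumptions 2 and 3 hold, and run NB-DIHT with any $L>0$.*

1. *For every $k$, the network has reached $k$ at all times outside at most $11P^4+4P^3k$ epochs.*
2. *There is an $m_0$ such that, for every $k$, the network has reached $k$ whenever $m(t)\ge m_0+4P^2k$.*
3. *If Assumption 1 also holds, every accumulation point of any agent's estimates is $L$-stationary. For the compressed sensing problem with any $A$, there are an $L$-stationary point $x^*$ and a constant $c$ such that, with $\rho$ as in Theorem 3.1,*
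$$\|x_p(t)-x^*\|\le c\,\rho^{\,m(t)/(4P^2)}\quad\text{for all }p\text{ and }t.$$

*Proof.* Consider a run that starts at time $s$. Let $s'$ be the time of the next offer, with $m(s')=\infty$ if there is none.

The offer and stages 1 and 2 use $1+4(J-1)+2J(J-1)\le3P^2$ announcements. Each iteration uses $2(J-1)$ more. Suppose that
$$m(s)+6P^3+4P^2(k+1)\le m(t)<m(s')-10P. \tag{7}$$
By Lemma 3.2(a), the first $k+1$ sweeps of stage 3 are complete at time $t$. The query in progress at time $t$ ends by $\tau_{m(t)+4P}$. So it is reliable, as are all earlier queries of the run.

Lemmas 3.2(b) and 3.3 now give $g=\nabla f(x)$ in every iteration completed so far. They also show that every agent has received $x^{(0)},\dots,x^{(k)}$. Thus the network has reached $k$ at time $t$.

Each run contributes at most $6P^3+4P^2(k+1)+10P+1$ epochs that violate (7), and there are fewer than $P$ runs. Since $P\ge2$, this proves part 1. Applying (7) to the last run proves part 2. Part 3 follows from part 2 and Theorem 3.1 with $\epsilon^{(k)}=0$. ∎

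The bound in part 1 depends on neither the data nor the graphs. The constants $m_0$ and $c$ depend on both, since a class may split late. No agent ever learns that the last run has begun, which is consistent with the observation in [1, Sec. IV] that an agent cannot know when a sum is complete.

Parts 1 and 2 also transfer recovery guarantees. Let $b=Ax^\circ+e$ with $x^\circ$ being $K$-sparse, and let $A$ have restricted isometry constant $\delta_{3K}<1/\sqrt{32}$. For $x_{\rm init}=0$ and $L=2$, which gives the gradient step $x+A^{\mathsf T}(b-Ax)$, it is shown in [2] that
$$\|x^{(k)}-x^\circ\|\le2^{-k}\|x^\circ\|+5\|e\|.$$
In [1], a guarantee of this form is obtained only for static networks. It now holds at every agent whenever the network has reached $k$.

Neither of the two network assumptions can be dropped.

**Proposition 3.5.** *Call an algorithm correct if, for every compressed sensing problem, all estimates converge to an $L$-stationary point.*

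*(a) If a graph sequence violates Assumption 2, no algorithm started at a sufficiently late time is correct on it.*

*(b) If the agents are given neither weights nor out-degrees, no deterministic algorithm is correct on all static, strongly connected networks.*

*Proof.* Take $f_p(x)=\|x-\beta_pe_1\|^2$, and let $\bar\beta$ be the mean of the $\beta_p$. By Lemma A.1, an $L$-stationary point agrees with $\bar\beta e_1$ on every set of $K$ indices containing its support. It therefore equals $\bar\beta e_1$.

(a) From some time on, a nonempty proper set of agents receives nothing from the rest. Their estimates cannot depend on the other agents' $\beta_p$, but $\bar\beta$ does.

(b) We use a standard indistinguishability argument; see [22]. The first network has links $1\to b$, $b\to a$, $b\to a'$, $a\to1$ and $a'\to1$. The second has an additional agent $b'$, with $b\to a'$ replaced by $1\to b'$ and $b'\to a'$. Let $\beta_b=\beta_{b'}=1$, and let the other $\beta_p$ be zero. Use $L_0=10$ and $L=11$ in both networks.

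By induction on time, corresponding agents have the same states in both networks, with $b'$ in the state of $b$. But $\bar\beta$ is $1/4$ in the first network and $2/5$ in the second. ∎

## IV. Distributed Algorithm for Balanced Networks

NB-DIHT questions one class at a time and compares replies for exact equality. We now show that, with the doubly stochastic weights used in [1], a linear consensus iteration also copes with arbitrary outages. Throughout this section, Assumptions 1–3 hold and every $W^{(t)}$ is doubly stochastic.

### A. Consensus with an Absorbing Agent

Each agent has a buffer $u_p$. Agent 1 keeps everything it receives and broadcasts zero in place of its buffer, so that
$$u_1\leftarrow u_1+\sum_{q\ne1}w^{(t)}_{1q}u_q,\qquad u_p\leftarrow\sum_{q\ne1}w^{(t)}_{pq}u_q\quad(p\ne1). \tag{8}$$
This update preserves $\sum_pu_p$. Define
$$H=1+\lceil2P^2\eta^{-1}\ln(4P)\rceil,$$
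and note that $H\ge P$.

**Proposition 4.1.** *Let nonnegative scalar buffers evolve by (8). Then $\sum_{p\ne1}u_p$ is nonincreasing, and it falls at least by half between any times $s$ and $t$ with $m(t)\ge m(s)+H$.*

The proof is in Appendix B.

### B. Credit-Recovery DIHT

Each agent holds a *record* $(k_p,x_p,\ell_p)$ created by agent 1. It consists of an index, an estimate, and one plus the length of the path that agent 1 followed to reach that estimate.

The buffer $u_p=(g_p,c_p,n_p)$ holds a gradient share $g_p\in\mathbb R^N$, a scalar *credit* $c_p$, and a scalar $n_p$ used to count the agents. To *adopt* a record $(k,x,\ell)$, agent $p$ adds
$$\big(\nabla f_p(x)-\nabla f_p(x_p),\ \ell-\ell_p,\ 0\big) \tag{9}$$
to its buffer and then overwrites its record.

> **Algorithm 3: CR-DIHT.**
>
> *Initialization.* Agent $p$ sets its record to $(0,x_{\rm init},1)$, its buffer to $(\nabla f_p(x_{\rm init}),1,1)$, and $\Lambda_p=\max\{L_p,\|\nabla f_p(x_{\rm init})\|\}$.
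>
> *In every step:*
>
> 1. Agent 1 computes $z\in\mathcal T_K(x_1-g_1/L)$ and $B=\Lambda_1(\lceil n_1\rceil\ell_1-c_1)$. If $B<\sigma\|z-x_1\|$, it creates and adopts the record $(k_1+1,\ z,\ \ell_1+\|z-x_1\|)$.
> 2. The agents broadcast their records and their values $\Lambda_p$, and apply (8).
> 3. Each agent keeps the largest $\Lambda_q$ it has seen. It adopts the newest record it has received, if that is newer than its own.

### C. Algorithm Analysis

A message contains $N+2K+O(1)$ numbers, and each agent stores $O(N)$ numbers. Let $\Lambda$ be the largest initial value of the $\Lambda_p$. The *outstanding credit* at time $t$ is $D(t)=P\ell_1(t)-c_1(t)$.

**Lemma 4.2.** *At all times, $D(t)\ge0$ and*
$$\|g_1(t)-\nabla f(x_1(t))\|\le\Lambda D(t). \tag{10}$$
*If no record is created in steps $s,\dots,t-1$, then*
$$D(t)\le4\cdot2^{-(m(t)-m(s))/H}D(s). \tag{11}$$
*From time $t_0=\tau_{H\lceil\log_2P\rceil}$ on, the value computed by agent 1 is $B(t)=\Lambda D(t)$.*

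*Proof.* Updates (8) and (9) preserve the identities
$$\sum_pg_p=\sum_p\nabla f_p(x_p),\qquad\sum_pc_p=\sum_p\ell_p,\qquad\sum_pn_p=P.$$
By the triangle inequality, the estimates in two records differ by at most the difference of their lengths. So the initial buffers and all increments (9) satisfy $c\ge0$ and $\|g\|\le\Lambda c$. Nonnegative combinations preserve these inequalities, so every buffer satisfies them. The identities give
$$\nabla f(x_1)-g_1=\sum_{p\ne1}g_p+\sum_p\big(\nabla f_p(x_1)-\nabla f_p(x_p)\big),$$
$$D=\sum_{p\ne1}c_p+\sum_p(\ell_1-\ell_p).$$
Comparing these term by term proves $D\ge0$ and (10).

While no record is created, $D$ does not increase. By time $\tau_{m(s)+H}$, all agents hold the record of agent 1. From then on $D=\sum_{p\ne1}c_p$, and no further increments are added. By Proposition 4.1, $D$ then falls by half every $H$ epochs. This gives (11), which is immediate from monotonicity when $m(t)<m(s)+H$.

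Finally, Proposition 4.1 gives $0\le P-n_1(t)\le(P-1)2^{-\lceil\log_2P\rceil}<1$ for $t\ge t_0$. Hence $\lceil n_1\rceil=P$. The flooding bound gives $\Lambda_1=\Lambda$. ∎

For the rest of this section, $x^{(0)},x^{(1)},\dots$ are the successive estimates of agent 1 from time $t_0$ on. The sequence may be finite. Let $s_k$ be the time at which $x^{(k)}$ becomes current, with $s_0=t_0$.

By Lemma 4.2 and the test in line 1 of Algorithm 3, this sequence satisfies (3) with $\|\epsilon^{(k)}\|<\sigma d_k$. So Theorem 3.1 applies, and it remains to bound the waiting times. Put
$$\kappa=2(1+P\Lambda/\sigma),\qquad d_{-1}=2B(t_0)/(\sigma\kappa),\qquad\log_2^+y=\log_2\max\{y,1\}.$$

**Lemma 4.3.** *If $\mathcal R(x^{(k)})>0$, then $x^{(k+1)}$ exists and*
$$m(s_{k+1})-m(s_k)\le H\left(3+\log_2^+\frac{\kappa\,d_{k-1}}{\mathcal R(x^{(k)})}\right). \tag{12}$$

*Proof.* For $k\ge1$, the record of $x^{(k)}$ is created when $B<\sigma d_{k-1}$, and its creation adds $(P-1)d_{k-1}$ to $D$. So $B(s_k)\le\sigma\kappa d_{k-1}/2$. This also holds for $k=0$, by the definition of $d_{-1}$.

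Suppose the test fails in a step $t$ in which $x^{(k)}$ is current. Then $\|z-x^{(k)}\|\le B(t)/\sigma$. Since $\sigma\le L$, (10) and (11) give
$$\mathcal R(x^{(k)})\le\frac{2B(t)}{\sigma}\le4\kappa\,d_{k-1}\,2^{-(m(t)-m(s_k))/H}.$$
Thus $m(t)-m(s_k)\le H\big(2+\log_2^+(\kappa d_{k-1}/\mathcal R(x^{(k)}))\big)$, and the test eventually succeeds.

The last failure, if there is one, occurs in step $s_{k+1}-2$. Since $m$ grows by at most one per step and $H\ge2$, (12) follows. ∎

**Theorem 4.4.** *Let Assumptions 1–3 hold with doubly stochastic weights, and run CR-DIHT.*

1. *Every accumulation point of any agent's estimates is $L$-stationary.*
2. *As $\delta\to0$, agent 1 obtains an estimate with residual at most $\delta$ within $O(\delta^{-2})$ epochs.*
3. *For the compressed sensing problem with any $A$, there are an $L$-stationary point $x^*$ and constants $c$ and $\gamma<1$ such that $\|x_p(t)-x^*\|\le c\,\gamma^{m(t)}$ for all $p$ and $t$. The constant $\gamma$ depends on the network only through $P$ and $\eta$.*

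*Proof.* By the flooding bound, $x_p(t)=x_1(t')$ for some $t'\le t$ with $m(t')\ge m(t)-P$. So it suffices to consider agent 1.

1) If $\{x^{(k)}\}$ is infinite, apply Theorem 3.1. If it is finite, its last element has residual zero by Lemma 4.3.

2) Let $\Delta=(f(x^{(0)})-\inf f)/\sigma$. By (4), $\sum_{k\ge0}d_k^2\le\Delta$. An iterate with residual above $\delta$ has a successor, and $d_k>\delta/2$. So the first index $n$ with $\mathcal R(x^{(n)})\le\delta$ exists and is at most $4\Delta/\delta^2$. Summing (12) over $k<n$ and using $\log_2^+(\kappa y)\le\log_2\kappa+y^2$ gives
$$m(s_n)\le H\lceil\log_2P\rceil+\frac H{\delta^2}\Big((13+4\log_2\kappa)\Delta+d_{-1}^2\Big).$$

3) If the sequence is finite, the estimates are eventually constant. Otherwise all $d_k$ are positive, and hence so are all $h_k$. Let (5) hold for $k\ge k_1$. For $k>k_1$,
$$\frac{d_{k-1}}{\mathcal R(x^{(k)})}\le\frac\theta{\sqrt\sigma}\,\frac{h_{k-1}}{h_k},\qquad\frac{h_{k-1}}{h_k}\ge\frac1\rho.$$
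Therefore (12) gives $m(s_{k+1})-m(s_k)\le H'\log_2(h_{k-1}/h_k)$, where
$$H'=H\left(1+\frac{3+\log_2^+(\kappa\theta/\sqrt\sigma)}{\log_2(1/\rho)}\right).$$
These bounds telescope. For $k>k_1$ and $s_k\le t<s_{k+1}$, we obtain
$$m(t)\le m(s_{k_1+1})+H'\log_2(h_{k_1}/h_k).$$
Thus $h_k=O(2^{-m(t)/H'})$. The last inequality in (5) proves the claim with $\gamma=2^{-1/H'}$. ∎

## V. Discussion of Fault Tolerance

Both algorithms can wait indefinitely for an agent that has crashed. CB-DIHT survives most crashes, but the crash of agent 1 is left unresolved in [1, Sec. VI]. We show that the waiting is unavoidable when outages are arbitrary, and that the crash of agent 1 can be handled when they are bounded. In this section the agents have distinct identifiers, and all know $K$ and $L$.

**Proposition 5.1.**

*(a) No deterministic algorithm guarantees convergence to an $L$-stationary point of the surviving agents' compressed sensing problem whenever their network satisfies Assumptions 2 and 3.*

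*(b) Suppose at least two agents survive. Suppose that, after the last crash, their network satisfies Assumption 3, and the union of any $C$ consecutive graphs is strongly connected, for some unknown $C$. Then there is an algorithm with $O(N+P)$ storage under which, for all large $t$, each survivor holds an iterate of index $\Omega(t)$ of centralized IHT for the sum of the surviving losses.*

*Proof.* (a) Let $f_1=f_2=\|x\|^2$ and $f_3=\|x-3e_1\|^2$, and keep agents 1 and 2 linked in both directions. Isolate agent 3 until $\|x_1(t)\|<1/2$. This must happen, because agents 1 and 2 cannot distinguish the isolation from a crash. Then connect all agents for one step, and repeat.

No agent crashes and Assumption 2 holds. Yet $x_1(t)$ does not converge to $e_1$, the only $L$-stationary point.

(b) In NB-DIHT, append the identifier to each reply to a question. If the first sweep of a run is reliable, every class is a singleton by Lemma 3.2(b). Then $J=P$ and the run is the last. Every other run therefore ends within $O(P^2)$ epochs, and Theorem 3.4 holds with $m_0=O(P^3)$.

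Now let phase $i\ge1$ consist of the steps $2^i\le t<2^{i+1}$. In its first half, each agent starts from its own identifier, and the agents flood the minimum. In its second half, they run NB-DIHT from scratch, and an agent acts as agent 1 if it has heard no smaller identifier. Conflicts between several such agents are resolved arbitrarily. Each agent outputs the estimate it had at the end of the previous phase.

For large $i$, the phase begins after the last crash, and exactly one agent is elected. The second half contains at least $\lfloor2^{i-1}/C\rfloor$ complete epochs. Part 2 of Theorem 3.4 then gives iterates of index $\Omega(2^i)$. ∎

## VI. Conclusion

We have shown that in-network sparse recovery by IHT needs no bound on link outages, no doubly stochastic weights and no spark condition. Strong connectivity of the recurrent links is enough for agents that know their out-degrees to reproduce centralized IHT, and no weaker connectivity condition suffices for all starting times. With doubly stochastic weights, a single-loop consensus method attains stationarity and, in compressed sensing, a linear rate under the same connectivity condition.

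Our bounds are worst-case bounds in exact arithmetic. We do not claim that their dependence on $P$ is optimal, and we have not evaluated the algorithms numerically. We also leave open whether agent 1 can be dispensed with in anonymous networks while keeping the storage at $O(N+P)$.

## Appendix A: Proofs for IHT with Relative Gradient Errors

For a set $S$ of indices, $\nabla_Sf$ denotes the corresponding part of the gradient.

**Lemma A.1.** *If $|S|=K$ and $S$ contains the support of $x$, then $\|\nabla_Sf(x)\|\le\sqrt2\,L\,\mathcal R(x)$.*

*Proof.* Let $g=\nabla f(x)+\epsilon$, $v=x-g/L$ and $z\in\mathcal T_K(v)$. Let $S'$ be the set of $K$ indices retained in $z$.

For $i\in S\cap S'$, we have $|g_i|/L=|z_i-x_i|$. Pair each $i\in S\setminus S'$ with a different $j\in S'\setminus S$. Then $z_i=x_j=0$ and $|v_i|\le|v_j|=|z_j|$, so
$$|g_i|/L\le|x_i|+|v_i|\le|z_i-x_i|+|z_j-x_j|.$$
Squaring and summing gives $\|g_S\|\le\sqrt2L\|z-x\|$. Hence $\|\nabla_Sf(x)\|\le\sqrt2L(\|z-x\|+\|\epsilon\|/L)$. Taking the infimum over $\epsilon$ and $z$ completes the proof. ∎

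*Proof of Theorem 3.1.* Since $\sigma\le L$, we have $\mathcal R(x^{(k)})\le d_k+\sigma d_k/L\le2d_k$.

Write $g=\nabla f(x^{(k)})+\epsilon^{(k)}$. The point $x^{(k+1)}$ is at least as close to $x^{(k)}-g/L$ as $x^{(k)}$ is. This means $g^{\mathsf T}(x^{(k+1)}-x^{(k)})\le-\frac L2d_k^2$. By (2),
$$f(x^{(k+1)})-f(x^{(k)})\le-\tfrac{L-L_0}2d_k^2+\|\epsilon^{(k)}\|\,d_k\le-\sigma d_k^2.$$
This proves (4).

For an infinite sequence, $f(x^{(k)})$ decreases to a finite limit $f_\infty$. Hence $d_k\to0$ and $\mathcal R(x^{(k)})\to0$, so all accumulation points are $L$-stationary.

Now let $f(x)=\|Ax-b\|^2$. For $|S|=K$, let $y_S$ minimize $f$ over the vectors supported in $S$, and put $\phi_S=f(y_S)$. For $x$ supported in $S$,
$$f(x)-\phi_S=\|A(x-y_S)\|^2,\qquad\nabla_Sf(x)=2A_S^{\mathsf T}A(x-y_S),$$
where $A_S$ consists of the columns indexed by $S$.

Let $\mu$ be the smallest nonzero singular value among all the $A_S$, with $\mu=1$ if $A=0$. Since $A(x-y_S)$ lies in the range of $A_S$, we have $\|\nabla_Sf(x)\|\ge2\mu\|A(x-y_S)\|$. Lemma A.1 then gives
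$$0\le f(x)-\phi_S\le\theta^2\mathcal R(x)^2,\qquad\theta=\frac L{\sqrt2\,\mu}. \tag{13}$$

Choose a set $S_k$ of $K$ indices containing the support of $x^{(k)}$. By (13), $\phi_{S_k}\to f_\infty$. There are finitely many values $\phi_S$, so $\phi_{S_k}=f_\infty$ for all large $k$.

Put $h_k=(f(x^{(k)})-f_\infty)^{1/2}$. For large $k$, (13) and (4) give
$$h_k\le\theta\,\mathcal R(x^{(k)})\le2\theta d_k,\qquad\sigma d_k^2\le h_k^2-h_{k+1}^2.$$
It follows that $d_k\le h_k/\sqrt\sigma$ and $h_{k+1}\le\rho h_k$, where $\rho^2=\max\{\frac12,\,1-\sigma/(4\theta^2)\}$.

Thus $\sum_{j\ge k}d_j\le h_k/(\sqrt\sigma(1-\rho))$. The sequence therefore converges to a point $x^*$, which is $L$-stationary and has $f(x^*)=f_\infty$. This proves (5). ∎

## Appendix B: Proof of Proposition 4.1

Let $u$ be the vector of buffers with its first entry replaced by zero. Update (8) multiplies $u$ by $W=W^{(t)}$ and then resets the first entry to zero. So $\|u\|_1$ does not increase. Since $W$ is doubly stochastic,
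$$\|u\|^2-\|Wu\|^2=\sum_r\sum_{p<q}w_{rp}w_{rq}(u_p-u_q)^2. \tag{14}$$
The reset can only reduce the norm further.

Following [19], fix an epoch and sort the entries at its start as $0=v_1\le\dots\le v_P$, with agent 1 first. For $i<P$, let $U_i$ be the set of the first $i$ agents. Let $t_i$ be the first step of the epoch in which a link joins $U_i$ and its complement, in either direction.

Before step $t_i$, each side averages only its own entries, and the reset lowers an entry in $U_i$. So at time $t_i$, the entries in $U_i$ are at most $v_i$ and all others are at least $v_{i+1}$.

In step $t_i$, some row $r$ puts weight at least $\eta$ on each side. In particular $\eta\le\frac12$, and
$$\sum_{p\in U_i,\ q\notin U_i}w_{rp}w_{rq}\ge\eta(1-\eta)\ge\frac\eta2.$$
If a pair $p,q$ is separated by several sets $U_i$ with the same $t_i$, then at that time $|u_p-u_q|$ is at least the sum of the corresponding gaps $v_{i+1}-v_i$. Its square is then at least the sum of their squares.

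Summing (14) over the epoch, $\|u\|^2$ therefore decreases by at least
$$\frac\eta2\sum_{i<P}(v_{i+1}-v_i)^2\ge\frac{\eta\,v_P^2}{2P}\ge\frac\eta{2P^2}\sum_iv_i^2.$$

At least $H-1$ complete epochs lie between $s$ and $t$. Hence
$$\|u(t)\|^2\le e^{-\eta(H-1)/(2P^2)}\|u(s)\|^2\le\frac{\|u(s)\|^2}{4P},$$
and $\|u(t)\|_1\le\sqrt P\,\|u(t)\|\le\frac12\|u(s)\|_1$. ∎
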